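\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hb}{\hat{h}_\beta}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of Tempered and Catastrophic Overfitting\\
in Nadaraya-Watson Interpolators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nadaraya-Watson interpolator classifies a point of $\R^d$ by a vote in which each training
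label is weighted by its distance to the power $-\beta$. Barzilai, Kornowski and Shamir proved
that under label noise, its overfitting is tempered for $\beta>d$ and catastrophic for $\beta<d$.
We give a short proof of their theorem, based on Markov's inequality and the law of large
numbers, which needs neither order statistics nor exponential concentration bounds. The
conclusions are also stronger. For $\beta>d$ and noise level $p$, the asymptotic clean error lies
between $(1-d/\beta)p/4$ and $2p$, which closes the gap in the dependence on $p$. For every
$\beta<d$, there are targets whose error is at least any given constant below $1/2$, even without
noise.
\end{abstract}

\section{Introduction}

A learning rule that fits noisy labels exactly may pay very different prices for doing so. Its
excess risk can vanish as the sample grows, which is called benign overfitting
\citep{bartlett}. When it does not vanish, \citet{mallinar} distinguish tempered overfitting,
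where a little noise does little harm, from catastrophic overfitting, where the harm persists at
every noise level.

All three behaviors occur for one classical rule. Given a sample
$S=(\bx_i,y_i)_{i=1}^m\subset\R^d\times\{\pm1\}$ and an exponent $\beta>0$, the Nadaraya-Watson
(NW) interpolator returns $y_i$ at $\bx_i$, and at any other point it returns
\begin{equation}\label{eq:h}
\hb(\bx):=\sign\left(\sum_{i=1}^m\frac{y_i}{\norm{\bx-\bx_i}^{\beta}}\right).
\end{equation}
Suppose that the labels come from a target $f^*$ and are each flipped with probability $p<1/2$.
The \emph{clean error} is the probability that $\hb$ disagrees with $f^*$ at a fresh input. The
case $\beta=d$ has long been understood:

\begin{theorem}[\citet{devroye}]\label{thm:benign}
If the inputs have a density on $\R^d$ and $\beta=d$, then the expected clean error of $\hb$
tends to zero as $m\to\infty$.
\end{theorem}

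The remaining exponents are the subject of the main theorem of \citet{bks}. For $\beta>d$ they
bound the asymptotic clean error from below by a power of $p$, and from above by $p$ times a power
of $\log(1/p)$. For $\beta<d$ they construct an instance whose error stays bounded away from zero
as $p\to0$. Their proof sorts the sample by distance from the test point, represents the sorted
distances through partial sums of exponential variables, and controls these sums simultaneously by
concentration inequalities.

In this paper we leave the sample unsorted. The summands in \eqref{eq:h} are then i.i.d., and
each of the three bounds follows from a first moment computation. This proves the theorem of
\citet{bks} under the same assumptions, in the following stronger form:

\begin{theorem}[Main results, informal]
In every dimension $d$, as $m\to\infty$:
\begin{itemize}
\item (Tempered overfitting) If $\beta>d$, the clean error is between $\frac14(1-d/\beta)\,p$ and
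$2p$.
\item (Catastrophic overfitting) If $\beta<d$ and $c<1/2$, then some target $f^*$ has clean error
at least $c$ at all noise levels.
\end{itemize}
\end{theorem}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model.
Sections~\ref{sec:tempered} and~\ref{sec:catastrophic} state the two results, deduce the original
statements from them, and outline the arguments. Section~\ref{sec:discussion} compares the two
approaches. The complete proofs are in Appendices~\ref{app:notation}--\ref{app:catastrophic},
and they rely on none of the cited results.

\section{Related work}\label{sec:related}

\paragraph{Nadaraya-Watson interpolation.}
Kernel averaging is due to \citet{nadaraya} and \citet{watson}, and inverse distance weights to
\citet{shepard}. For $\beta=d$, convergence rates were obtained by \citet{mitra}. Singular weights
restricted to a shrinking neighborhood were analyzed by \citet{bhm} and \citet{brt}. These works
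concern consistent choices of weights.

\paragraph{Overfitting and generalization.}
The closest work is that of \citet{bks}, and we know of no other proof of their theorem. The model
is theirs, as is the picture that the rule is local for $\beta>d$, while for $\beta<d$ a minority
class can be outvoted from afar. The prototype of an error linear in $p$ is the nearest neighbor
rule \citep{cover}. Our upper bound follows the usual pattern for local averaging rules, going
back to \citet{stone}: show that distant points carry a vanishing share of the weight, and use the
independence of weights and noise.

\paragraph{Heavy-tailed sums.}
That one term can dominate a heavy-tailed sum is classical \citep{darling}. Averages with such
weights have generalized arcsine limit laws \citep{breiman}; see \citet{pitman} for a survey. We
need no limit law, because at most one term can exceed the sum of all the others, so the
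corresponding probabilities simply add. The same observation is standard in coverage computations
for wireless networks \citep[e.g.,][]{keeler}. For $\beta<d$ we use Fej\'er's lemma on rapidly
oscillating periodic functions \citep[Chapter~II]{zygmund}, and we include its short proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
$B(\bx,r)$ is the closed Euclidean ball with center $\bx$ and radius $r$, and $V_d$ is the volume
of the unit ball. For positive functions, $a(t)\sim b(t)$ means that $a(t)/b(t)\to1$ as
$t\to\infty$.

\paragraph{Setting.}
The inputs $\bx_1,\bx_2,\dots$ are drawn independently from a distribution $\Dcal_\bx$ with
density $\mu$ on $\R^d$. The labels are $y_i=\xi_if^*(\bx_i)$, where $f^*:\R^d\to\{\pm1\}$ and the
$\xi_i$ are i.i.d.\ signs, independent of the inputs, with $\Pr[\xi_i=-1]=p$. The sample $S$
consists of the first $m$ pairs, and we study
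\[
\Lcal(\hb):=\lim_{m\to\infty}\E_S\Big[{\Pr}_{\bx\sim\Dcal_\bx}[\hb(\bx)\neq f^*(\bx)]\Big].
\]
As in \citet{bks}, a lower bound on $\Lcal$ refers to the $\liminf$ and an upper bound to the
$\limsup$. The value given to $\sign(0)$ plays no role. We keep their regularity conditions:

\begin{assumption}\label{ass}
For almost every $\bx\in\R^d$, the density $\mu$ is continuous at $\bx$ and $f^*$ is constant on a
neighborhood of $\bx$.
\end{assumption}

\paragraph{Types of overfitting.}
Consider all pairs $(\mu,f^*)$ that satisfy Assumption~\ref{ass}. Overfitting is \emph{benign} if
$\Lcal(\hb)$ is always zero. It is \emph{tempered} if it is not benign but $\Lcal(\hb)$ is always
bounded by a fixed continuous non-decreasing function of $p$ that vanishes at $0$. It is
\emph{catastrophic} if for some pair, $\Lcal(\hb)$ has a positive lower bound that does not depend
on $p$.

\section{Tempered overfitting}\label{sec:tempered}

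For exponents above the dimension, the error is linear in the noise level on every instance.

\begin{theorem}\label{thm:tempered}
Let $d\in\N$, $\beta>d$ and $p\in(0,\frac12)$, and let $\mu,f^*$ satisfy Assumption~\ref{ass}.
Then
\[
\frac{1-d/\beta}{4}\cdot p~\leq~\Lcal(\hb)~\leq~2p~.
\]
\end{theorem}

Writing $\alpha=\beta/d$, Theorem~4.1 of \citet{bks} asserts for $p\in(0,0.49)$ that
\[
C_1(\alpha)\,p^{c(\alpha)}\leq\Lcal(\hb)\leq C_2(\alpha)\,p\log^{\frac{\alpha}{\alpha-1}}(1/p)~,
\qquad\text{where }
c(\alpha)=\Big(\frac{8\cdot2^\alpha}{\alpha-1}\Big)^{\frac1{\alpha-1}}.
\]
We have $c(\alpha)>1$, because $8\cdot2^\alpha>\alpha-1$, and also $\log(1/p)>\log2$. Their
statement therefore follows from Theorem~\ref{thm:tempered}, with $C_1(\alpha)=(1-1/\alpha)/4$ and
$C_2(\alpha)=2(\log2)^{-\alpha/(\alpha-1)}$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:tempered}]
A mistake requires wrong labels to hold half of the total weight. Flipped labels hold a share $p$
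on average, whatever the weights are. Distant points hold a vanishing share, since their weights
are bounded while the mean weight is infinite. Markov's inequality then gives $2p$.

Conversely, a mistake occurs if one flipped nearby point outweighs all the others together. Choose
a threshold that is exceeded, on average, by about $(1-d/\beta)/2$ of the weights. Markov's
inequality shows that any given $m-1$ weights sum to less than this threshold with probability at
least about $1/2$. Multiplying these two numbers by $p$ gives the lower bound.
Appendix~\ref{app:tempered} has the full proof.
\end{proof}

\begin{remark}
The proof uses the density only through the mass of small balls. Let $\Dcal_\bx$ be any
distribution such that, at $\Dcal_\bx$-almost every $\bx$, the target is locally constant and
$\Dcal_\bx(B(\bx,r))/r^{d_{\mathrm{int}}}$ has a finite positive limit as $r\to0$, for a fixed
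$d_{\mathrm{int}}>0$. Then the same proof gives Theorem~\ref{thm:tempered} with $d_{\mathrm{int}}$
in place of $d$. For such distributions, this confirms the tempered half of the conjecture in
\citet[Remark~5.2]{bks}.
\end{remark}

\section{Catastrophic overfitting}\label{sec:catastrophic}

For exponents below the dimension, every admissible density has a target on which the rule fails
badly.

\begin{theorem}\label{thm:catastrophic}
Let $d\in\N$, $0<\beta<d$ and $c\in(0,\frac12)$, and let $\mu$ be any almost everywhere continuous
density. There is a target $f^*$ satisfying Assumption~\ref{ass} such that for all
$p\in[0,\frac12)$,
\[
\Lcal(\hb)~\geq~c~.
\]
\end{theorem}

Theorem~5.1 of \citet{bks} asserts that some pair $(\mu,f^*)$ has
$\Lcal(\hb)\geq C_2\,C_1^\beta(1-\beta/d)$ for all $p\in(0,0.49)$, where $C_1,C_2\in(0,1)$ are
absolute constants. This follows by taking $\mu$ uniform on a cube and $c=C_1=C_2=1/4$. Our bound
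decays neither with the dimension nor as $\beta$ approaches $d$. This is compatible with
Theorem~\ref{thm:benign}, since the instance depends on $\beta$, as it does in their construction.

\begin{proof}[Proof sketch of Theorem~\ref{thm:catastrophic}]
The weights now have a finite mean. By the law of large numbers, the sum in \eqref{eq:h} divided
by $m$ converges to
\[
(1-2p)\int f^*(\bz)\norm{\bx-\bz}^{-\beta}\mu(\bz)\,d\bz~.
\]
Let $f^*$ consist of thin parallel stripes, with the negative ones slightly narrower than the
positive ones. As the stripes become thinner, an integrable kernel sees only the average of $f^*$,
which is positive. The rule then predicts $+1$ on nearly all inputs, although nearly half of them
are negative. Appendix~\ref{app:catastrophic} has the full proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The argument of \citet{bks} for $\beta>d$ asks that the $k$ nearest labels be unanimous. A union
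bound over these labels costs the logarithm in their upper bound, and flipping all of them costs
the power of $p$ in their lower bound. Working with shares of the total weight avoids both losses,
and it removes the need to locate the $k$ nearest neighbors at all. For $\beta<d$, their three
separately estimated sums are parts of one i.i.d.\ sum with a finite mean, so it is enough to find
the sign of that mean. The quantile transform, the exponential representation of order statistics,
and the Bernstein and Hoeffding inequalities all drop out.

Like the original theorem, our statements are asymptotic in $m$. We have not optimized the
constants in Theorem~\ref{thm:tempered}.

\newpage
\appendix

\section{Notation and the tail of a weight}\label{app:notation}

Let $\gamma:=d/\beta$ and $e_m(\bx):=\Pr_S[\hb(\bx)\neq f^*(\bx)]$. By Fubini's theorem the
expected clean error is $\E_\bx[e_m(\bx)]$, so Fatou's lemma, applied to $e_m$ and to $1-e_m$,
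gives
\begin{equation}\label{eq:fatou}
\E_\bx\Big[\liminf_{m\to\infty}e_m(\bx)\Big]~\leq~\Lcal(\hb)~\leq~
\E_\bx\Big[\limsup_{m\to\infty}e_m(\bx)\Big].
\end{equation}
Call $\bx$ \emph{regular} if $\mu$ is positive and continuous at $\bx$, which holds for
$\Dcal_\bx$-almost every point. For a fixed regular $\bx$, the weights
$W_i:=\norm{\bx-\bx_i}^{-\beta}$ are i.i.d., positive, almost surely finite, and independent of the
signs $\xi_i$. Put $\lambda:=V_d\,\mu(\bx)>0$. By continuity of $\mu$ at $\bx$,
\begin{equation}\label{eq:tail}
G(t):=\Pr[W_1>t]=\int_{B(\bx,\,t^{-1/\beta})}\mu~\sim~\lambda t^{-\gamma}~.
\end{equation}
In particular, $\E[W_1]=\int_0^\infty G$ is infinite if $\beta>d$ and finite if $\beta<d$.

\section{Proof of Theorem~\ref{thm:tempered}}\label{app:tempered}

Here $\gamma<1$. By \eqref{eq:fatou} and Assumption~\ref{ass}, it suffices to bound $e_m(\bx)$ as
$m\to\infty$ at a regular point $\bx$ for which $f^*$ is constant on some ball $B(\bx,\delta)$,
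$\delta>0$.

\paragraph{Upper bound.}
Let $T:=\sum_{i=1}^mW_i$, and let $R:=\frac1T\sum_{i=1}^mW_i\one{y_i\neq f^*(\bx)}$ be the share
of the weight that votes wrongly. A mistake requires $R\geq\frac12$. A point that votes wrongly
either has a flipped label, or lies outside $B(\bx,\delta)$ and so has weight at most
$\delta^{-\beta}$. Hence
\[
R~\leq~\sum_{i=1}^m\frac{W_i}{T}\,\one{\xi_i=-1}+\min\Big\{1,\frac{m\delta^{-\beta}}{T}\Big\}~.
\]
The first term has mean $p$, because the signs are independent of the weights. Since
$\E[W_1]=\infty$, the strong law of large numbers gives $T/m\to\infty$ almost surely, so the mean
of the second term tends to $0$ by bounded convergence. By Markov's inequality,
\[
e_m(\bx)~\leq~2\,\E[R]~\leq~2p+o(1)~.
\]

\paragraph{Lower bound.}
Define $t=t_m$ by $m\lambda t^{-\gamma}=(1-\gamma)/2$, so that $t\to\infty$. Since $G\leq1$ and
$\gamma<1$, integrating \eqref{eq:tail} gives $\int_0^tG\sim\lambda t^{1-\gamma}/(1-\gamma)$. Thus
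\begin{equation}\label{eq:limits}
mG(t)\longrightarrow\frac{1-\gamma}{2}\qquad\text{and}\qquad
\frac mt\int_0^tG\longrightarrow\frac12~.
\end{equation}
For $i=1,\dots,m$, consider the event
\[
A_i:=\Big\{\xi_i=-1,\quad W_i>t,\quad\sum_{j\neq i}W_j<t\Big\}~.
\]
These events are disjoint, since on $A_i$ the only weight above $t$ is $W_i$. Once
$t>\delta^{-\beta}$, each of them forces a mistake: $\bx_i$ lies in $B(\bx,\delta)$, so
$y_i=-f^*(\bx)$, and this vote outweighs all the others together. Capping the summands at $t$ does
not change whether a non-negative sum reaches $t$, so by Markov's inequality,
\[
\Pr\Big[\sum_{j\neq i}W_j\geq t\Big]
=\Pr\Big[\sum_{j\neq i}\min\{W_j,t\}\geq t\Big]
\leq\frac mt\,\E[\min\{W_1,t\}]=\frac mt\int_0^tG~.
\]
The three conditions defining $A_i$ are independent. For large $m$, \eqref{eq:limits} therefore
yields
\[
e_m(\bx)~\geq~\sum_{i=1}^m\Pr[A_i]~\geq~p\cdot mG(t)\cdot\Big(1-\frac mt\int_0^tG\Big)
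~\longrightarrow~\frac{1-\gamma}{4}\cdot p~,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:catastrophic}}\label{app:catastrophic}

\paragraph{The stripes.}
Fix $q\in(c,\frac12)$. For $\bz=(z_1,\dots,z_d)$, let $f_n(\bz):=-1$ if the fractional part of
$nz_1$ is less than $q$, and $f_n(\bz):=1$ otherwise. Each $f_n$ is locally constant outside
countably many hyperplanes, so $(\mu,f_n)$ satisfies Assumption~\ref{ass}. Fej\'er's lemma says
that
\begin{equation}\label{eq:fejer}
\lim_{n\to\infty}\int f_n\,g=(1-2q)\int g\qquad\text{for every }g\in L^1(\R^d)~.
\end{equation}
To see this, note that $f_n$ has average $1-2q$ over each period of length $1/n$ in $z_1$, which
proves the claim when $g$ is the indicator of an axis-parallel box. Linear combinations of such
indicators are dense in $L^1$ and $|f_n|=1$, so the general case follows.

\paragraph{Choosing the width.}
Taking $g=\mu$ in \eqref{eq:fejer} shows that $\Pr_\bx[f_n(\bx)=-1]\to q$. For regular $\bx$ we may
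also take $g(\bz)=\norm{\bx-\bz}^{-\beta}\mu(\bz)$, whose integral $\E[W_1]$ is finite because
$\beta<d$. This gives
\[
U_n(\bx):=\int f_n(\bz)\norm{\bx-\bz}^{-\beta}\mu(\bz)\,d\bz~\longrightarrow~(1-2q)\,\E[W_1]>0~,
\]
so $\Pr_\bx[U_n(\bx)>0]\to1$ by bounded convergence. We can therefore fix an $n$ for which
\[
M:=\{\bx\text{ regular}:~f_n(\bx)=-1,~U_n(\bx)>0\}
\]
has probability at least $c$. Set $f^*:=f_n$. This choice does not involve $p$.

\paragraph{The error.}
Let $p\in[0,\frac12)$ and $\bx\in M$. The variables $y_iW_i$ are i.i.d.\ and integrable, with mean
$(1-2p)U_n(\bx)>0$. By the law of large numbers, $\Pr_S[\hb(\bx)=1]\to1$. As $f^*(\bx)=-1$, this
means that $e_m(\bx)\to1$, and \eqref{eq:fatou} gives $\Lcal(\hb)\geq\Pr_\bx[\bx\in M]\geq c$.
\qed

\end{document}
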